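# Averaging the Diameter over All Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the space needed to $\epsilon$-approximate, in one pass, the *average* of the diameters of all sliding windows of a stream, counting the short windows at its start. On the line, we give a deterministic algorithm that uses $O(\epsilon^{-1/2}\log^{3/2}\frac1\epsilon)$ words. In fixed dimension $d\ge2$, we give a randomized algorithm that uses $O(\epsilon^{-(d+1)/3})$ words for $d\le4$, $O(\epsilon^{-2}\log^2\frac1\epsilon)$ words for $d=5$, and $O(\epsilon^{-(d-1)/2})$ words for $d\ge6$. These bounds depend on neither the window size nor the spread of the points. For sufficiently large windows, we prove lower bounds in bits with the same exponents, and we show that the deterministic exponent is $(d+1)/2$ for every $d\ge2$. In the plane, therefore, the exponent is $1$ with randomization and $3/2$ without it.

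## 1 Introduction

A long sequence of measurements is often summarized by how far it wanders within a fixed time. For numbers, this is the average moving range, which is used in process control and in estimating fractal dimension [9]. For points, such as the positions of a moving object, it is the average diameter of $n$ consecutive points.

Feigenbaum, Kannan, and Zhang [10] introduced two diameter problems. In the *streaming model*, one wants a single number, the diameter of the whole input. In the *sliding-window model*, one wants the diameter of the last $n$ points at every moment. In $\mathbb R^d$, an $\epsilon$-approximation for the first problem takes $O(\epsilon^{-(d-1)/2})$ words. For the second, the best bound we know of is $O(\epsilon^{-(d+1)/2}\log\frac R\epsilon)$ words, due to Chan and Sadjad [5]. Here $R$ is the spread, the largest ratio of two non-zero distances within a window.

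The average window diameter lies between these problems. It depends on every window, but it is a single number. The sliding-window lower bounds of [10] recover the input from the individual answers, so they do not apply to it. Does the average cost as much as all the windows, or as little as one?

The answer depends on the dimension and on randomization. The table gives the exponent of $1/\epsilon$ in the space bound. The outer columns are the upper bounds quoted above, and the bold columns are our results.

| $d$ | whole stream | **average, randomized** | **average, deterministic** | every window |
|---|---|---|---|---|
| 1 | 0 | **1/2** | **1/2** | 1 |
| 2 | 1/2 | **1** | **3/2** | 3/2 |
| 3 | 1 | **4/3** | **2** | 2 |
| 4 | 3/2 | **5/3** | **5/2** | 5/2 |
| $\ge5$ | (d−1)/2 | **(d−1)/2** | **(d+1)/2** | (d+1)/2 |

For each bold entry $\alpha$, we give an algorithm that uses $O(\epsilon^{-\alpha})$ words and a lower bound of $\Omega(\min\{n,\epsilon^{-\alpha}\})$ bits. The algorithm for $d=1$ and the randomized algorithm for $d=5$ carry an extra factor polylogarithmic in $1/\epsilon$. None of our bounds involves $R$.

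Section 2 defines the problem and reviews earlier work. Section 3 treats the line, and Section 4 treats higher dimensions and general metric spaces. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Models and Related Work

The input is a stream $a_1,a_2,\dots$ of points in $\mathbb R^d$, read once, and a window size $n\ge2$. As in the sliding-window model of Datar et al. [7], the window at time $t$ is $W_t=\{a_s:\max(1,t-n+1)\le s\le t\}$. It is *full* if $t\ge n$. Put
$$D_t=\operatorname{diam}W_t,\qquad S_T=\sum_{t=1}^T D_t .$$
The average is $S_T/T$, so we work with $S_T$.

An algorithm *$\epsilon$-approximates* the average if, when queried at a time $T$ not known in advance, it returns a value within $\epsilon S_T$ of $S_T$. A randomized algorithm must do so with probability at least $2/3$ for each fixed stream and each fixed $T$. We assume $\epsilon\le1/4$, and constants may depend on $d$. Upper bounds count words, each holding a real number or an index. We do not optimize running time.

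The streaming bound $O(\epsilon^{-(d-1)/2})$ comes from keeping the extreme points in a fixed set of directions [10]. Stronger summaries approximate the whole convex hull [1]. They can be maintained in a stream with $O(\epsilon^{-1/2})$ points in the plane [3, 14] and $O(\epsilon^{-(d-1)/2}\log\frac1\epsilon)$ points in general [17].

For sliding windows, Chan and Sadjad [5] simplified and improved the algorithm of [10]. In unbounded dimension, Cohen-Addad et al. [6] obtained the factor $3+\epsilon$ in any metric space, and Blank et al. [4] obtained $1+\sqrt3+\epsilon$ in Euclidean space. Both use space that grows with the spread. We know of no earlier study of the space complexity of the average.

All our algorithms share one decomposition. Cut the stream into *blocks* of $b=\lfloor n/2\rfloor$ consecutive indices, and let $E_B$ be the diameter of the points of block $B$. Suppose a full window starts at $s\in B$ and ends at $t=s+n-1$, and let $e$ be the last index of $B$. The window's *old part* and *new part* are
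$$O_s=\{a_s,\dots,a_e\},\qquad N_s=\{a_e,\dots,a_t\}.$$
The new parts belonging to one block are prefixes of a single stream. We keep data for a block until the last window starting in it has ended, so at most four blocks have data at any time. A block *contributes* at time $T$ if some full window starting in it has ended by time $T$.

**Claim 2.1** *Summing over the blocks that contribute at time $T$, we have $\sum_B bE_B\le S_T$.*

**Proof.** If $B$ contributes and has last index $e$, then $T\ge e-b+n\ge e+b$. Each of the $b$ windows $W_e,\dots,W_{e+b-1}$ contains all points of $B$. Different blocks use different windows. ∎

We can thus afford an additive error of $O(\epsilon bE_B)$ for each block. This is why $R$ disappears.

## 3 A Staircase-Based Approximation on the Line

On the line, the diameter is the maximum minus the minimum. Windows that are not full can be handled exactly. By symmetry, it remains to sum the maxima of the full windows that start in a given block.

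Number the positions of the block $1,\dots,b$. For the window starting at position $i$, let $A_i$ be the maximum of its old part and $y_i$ the maximum of its new part. The $A_i$ are non-increasing and the $y_i$ are non-decreasing. Writing $P(j)=A_1+\dots+A_j$, we get
$$G_r:=\sum_{i\le r}\max(A_i,y_i)=\max_{0\le j\le r}\Big(P(j)+\sum_{j<i\le r}y_i\Big).$$
Equivalently,
$$G_0=0,\qquad G_r=\max\{P(r),\;G_{r-1}+y_r\}. \tag{1}$$
The value $y_r$ is a running maximum. If every $P(r)$ is known to within some error, then (1) gives every $G_r$ to within the same error. So we need only the prefix sums of the $A_i$.

A *staircase* is a finite non-increasing sequence, stored as a list of constant runs. For a staircase $X$ of length $w$, let $\Phi_X(y)=\sum_i\max(X_i,y)$. The *distance* between two staircases of equal length is $\sup_y|\Phi_X(y)-\Phi_{X'}(y)|$. We have
$$X_1+\dots+X_j=\min_y\big(\Phi_X(y)-(w-j)y\big),$$
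with the minimum attained at any $y$ that separates the first $j$ entries from the others. Hence the distance between two staircases bounds the differences of their prefix sums.

**Claim 3.1** *Let $k\ge1$ be an integer. A staircase of length $w$ whose entries span an interval of length at most $E$ can be replaced by one with at most $2k$ runs and entries in the same interval, at distance at most $2wE/k^2$.*

**Proof.** Cut the sequence after every $\lceil w/k\rceil$ entries. Divide the interval into $k$ equal parts, and also cut wherever the sequence passes from one part to another. There are at most $2k$ pieces. Replace the entries of each piece by their mean.

For a given $y$, only a piece with entries strictly on both sides of $y$ changes its contribution to $\Phi(y)$, and there is at most one such piece. It has at least two entries, so $w>k$ and its length is at most $2w/k$. Each of its entries moves by at most $E/k$. ∎

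We apply this reduction along a binary tree of merges, as is done with clusters in [10] and with coresets in [1]. Let $h=\lceil\log_2\frac1\epsilon\rceil$ and $k=\lceil\sqrt{2h/\epsilon}\,\rceil$.

> **Algorithm Staircase** (for one block)
>
> 1. Cut the block into groups of $\lceil\epsilon b\rceil$ points, the last possibly shorter. Represent each group by the constant staircase at its maximum.
> 2. Merge the groups from left to right along a binary tree of depth at most $h$, keeping the exact maximum of each node. To merge $X$ with its right sibling $X'$, whose node has maximum $\mu$, replace each $X_i$ by $\max(X_i,\mu)$, append $X'$, and apply Claim 3.1.
> 3. As the windows starting in the block end, evaluate (1), using the prefix sums of the final staircase in place of $P$.

**Theorem 3.2** *On the line, the average window diameter can be $\epsilon$-approximated deterministically using $O(\epsilon^{-1/2}\log^{3/2}\frac1\epsilon)$ words.*

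**Proof.** Replacing each point by its group maximum raises $A_i$ to the value of $A$ at the first position of its group. The drops of $A$ within the groups add up to at most $E_B$. Each prefix sum therefore grows by at most $(\lceil\epsilon b\rceil-1)E_B\le\epsilon bE_B$.

Without the reductions, step 2 would compute the suffix maxima of this modified input exactly. Before its reduction, a merged staircase has the function $\Phi_X(\max(y,\mu))+\Phi_{X'}(y)$. Its distance from the exact staircase is thus at most the sum of the distances at the two children. By Claim 3.1, each level of the tree adds at most $2bE_B/k^2$. The distance at the root is at most $\epsilon bE_B$.

Counting maxima and minima, the error is at most $4\epsilon bE_B$ per contributing block. By Claim 2.1, it is at most $4\epsilon S_T$ in total, and we rescale $\epsilon$. At any time we hold $O(h)$ staircases of $O(k)$ runs each. ∎

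## 4 Maintaining the Average Diameter in Higher Dimensions

For $d\ge2$, the direction that realizes the diameter can change from window to window, and prefix sums no longer suffice. We will compute a rough value for every window and correct it on random samples of windows.

The new part of a window may lie very far from the old part. To use Claim 2.1, we need summaries of the old part whose error is proportional to $E_B$, wherever the new part lies. We build two kinds. A *plain summary* represents a whole sequence, and a *suffix summary* represents all of its suffixes.

Let the sequence be $p_1,p_2,\dots$, translated so that $p_1=0$, and let $E$ be its current diameter. Fix an accuracy $\eta\in(0,1]$ and put $\delta=\eta/(4(d+3))$. As long as all points are $0$, keep only the newest. After that, let $\rho$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $\max_i|p_i|$. Then $\rho\le2E$.

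Let $V$ be a finite set of unit vectors such that every unit vector is within $\delta$ of one of them. We take normalized grid points, so that $V$ can be enumerated without being stored. For $v\in V$, let $\bar v=\sqrt\delta\,\lfloor v/\sqrt\delta\rfloor$, with floors taken coordinatewise. The *label* of a point $p$ in direction $v$ is
$$\lambda(p,v)=\Big(\bar v,\ \Big\lfloor\frac{p}{\sqrt\delta\,\rho}\Big\rfloor,\ \Big\lfloor\frac{\langle\bar v,p\rangle}{\delta\rho}\Big\rfloor\Big).$$
Equal labels remain equal when $\rho$ doubles. If $\lambda(p,v)=\lambda(q,v)$, then
$$|\langle v,p-q\rangle|\le|\langle\bar v,p-q\rangle|+|v-\bar v|\,|p-q|\le(d+1)\delta\rho=:\tau. \tag{2}$$

The *rivals* of a point are all other points in a plain summary, and all newer points in a suffix summary. The summary is a set $Q$ of input points with their indices. A point $p\in Q$ is *needed for* $v\in V$ if

1. no newer $q\in Q$ has $\lambda(q,v)=\lambda(p,v)$, and
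2. no rival $q\in Q$ has $\langle v,q-p\rangle>\tau$.

When a point arrives, we add it to $Q$ and update $\rho$. We then delete points that are needed for no direction, one at a time, until none is left. Condition 1 extends the rule of [10] that keeps the newest point at each rounded location.

> **Invariant 4.1** Let $v\in V$, and suppose that no rival of $p_i$ in the input so far has a larger inner product with $v$. Then $Q$ contains a point $p_j$ with $j\ge i$ and $\lambda(p_j,v)=\lambda(p_i,v)$.

**Proof.** The hypothesis has held ever since $p_i$ arrived. The conclusion held at that moment, and changes of $\rho$ preserve it. Before any deletion, consider the newest such $p_j$ in $Q$. It satisfies condition 1 by its choice. Each of its rivals $q$ is either $p_i$ or a rival of $p_i$, so (2) gives $\langle v,q\rangle\le\langle v,p_i\rangle\le\langle v,p_j\rangle+\tau$. Thus $p_j$ is needed for $v$ and is not deleted. ∎

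**Claim 4.2** *Let $P$ be the whole sequence (for a plain summary) or any non-empty suffix (for a suffix summary). For every finite set $Y$,*
$$0\le\operatorname{diam}(P\cup Y)-\operatorname{diam}((Q\cap P)\cup Y)\le\eta E .$$

**Proof.** Write $h_X(u)=\max_{x\in X}\langle u,x\rangle$. For $v\in V$, apply Invariant 4.1 to a maximizer in $P$. By (2), $h_{Q\cap P}(v)\ge h_P(v)-\tau$. Both functions are $\rho$-Lipschitz, so for every unit vector $u$,
$$h_P(u)-h_{Q\cap P}(u)\le\tau+2\delta\rho\le\eta E/2 .$$
Adding $Y$ to both sets does not increase this gap. Finally, $\operatorname{diam}X=\max_{|u|=1}(h_X(u)+h_X(-u))$. ∎

To count the stored points, we push each one outward along its direction and use a packing argument. The outward push is a classical device in the approximation of convex bodies; see Dudley [8].

**Lemma 4.3** *A suffix summary has $O(\eta^{-(d+1)/2})$ points. A plain summary has $O(\eta^{-(d-1)/2})$ points.*

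**Proof.** Consider $Q$ after an update, and scale so that $\rho=1$. For each $p\in Q$, choose a direction $v_p$ for which it is needed. A label depends on $v$ only through $\bar v$, so condition 1 implies that the labels $\lambda(p,v_p)$ are distinct. Define the plate
$$\Pi_p=\{p+v_p+y:\ |y|\le\sqrt\delta,\ |\langle v_p,y\rangle|\le\delta\}.$$
Its volume is $\Omega(\delta^{(d+1)/2})$.

We first show that any point $z$ lies in $O(1)$ plates. Let $p$ be the oldest point whose plate contains $z$, and let $q$ be another such point. Put $v=v_p$, $u=v_q$, and $\beta=|v-u|$. Write $z=p+v+y=q+u+y'$, so that $q-p=(v-u)+y-y'$. Since $\langle v,v-u\rangle=\beta^2/2$ and $|\langle v,y'\rangle|\le\delta+\beta\sqrt\delta$, we have
$$\big|\langle v,q-p\rangle-\beta^2/2\big|\le2\delta+\beta\sqrt\delta .$$
In both kinds of summary, $q$ is a rival of $p$. Hence $\langle v,q-p\rangle\le(d+1)\delta$, which forces $\beta=O(\sqrt\delta)$. It follows that
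$$|\bar u-v|=O(\sqrt\delta),\qquad|q-p|=O(\sqrt\delta),\qquad|\langle v,q-p\rangle|=O(\delta),$$
and therefore $|\langle\bar u,q-p\rangle|=O(\delta)$. Given $p$ and $v$, there are $O(1)$ choices for the first two components of $\lambda(q,u)$. For each of them, there are $O(1)$ choices for the third. Since the labels are distinct, there are $O(1)$ points $q$.

All plates lie in the ball of radius $3$, which proves the first bound.

For a plain summary, let $K$ be the convex hull of $Q$, and let $z=p+v_p+y\in\Pi_p$. Condition 2 gives $h_K(v_p)\le\langle v_p,p\rangle+(d+1)\delta$. Consequently,
$$1-(d+2)\delta\le\langle v_p,z\rangle-h_K(v_p)\le\operatorname{dist}(z,K)\le|v_p+y|\le1+2\delta .$$
By Steiner's formula, the volume of the $r$-neighborhood of $K$ is a polynomial in $r$ of degree $d$. Its coefficients are $O(1)$, because $K$ lies in the unit ball. The plates thus lie in a shell of volume $O(\delta)$, which proves the second bound. ∎

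So, at equal accuracy, our bound for all the old parts of a block equals our bound for $1/\eta$ individual ones. Correcting errors of size $\eta$ down to an average error of $\epsilon$ takes about $(\eta/\epsilon)^2$ samples. Sampling is the cheaper option when $\eta<\epsilon^{2/3}$.

We use a suffix summary at that threshold. Below it, we use the multilevel Monte Carlo method of Heinrich [13] and Giles [11], with its usual allocation of samples. Let
$$L=\Big\lceil\tfrac13\log_2\tfrac1\epsilon\Big\rceil,\qquad\eta_\ell=2^{L-\ell}\epsilon\quad(0\le\ell\le L),$$
$$H=\sum_{\ell=1}^L\eta_\ell^{(5-d)/4},\qquad m_\ell=\big\lceil H\eta_\ell^{(d+3)/4}\epsilon^{-2}\big\rceil .$$
Then $\epsilon^{2/3}\le\eta_0<2\epsilon^{2/3}\le1$, $\eta_L=\epsilon$, and $\sum_{\ell=1}^L\eta_\ell^2/m_\ell\le\epsilon^2$.

> **Algorithm Average-Diameter**
>
> **For each block $B$, with last index $e$:**
>
> 1. Build a suffix summary $Q^0$ of the block with accuracy $\eta_0$. Write $Q_s^0=Q^0\cap O_s$.
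> 2. Before the block begins, draw $m_\ell$ independent uniform indices $s\in B$ for each $\ell=1,\dots,L$. For each draw, build a plain summary $Q_s^\ell$ of $O_s$ with accuracy $\eta_\ell$.
> 3. Maintain a plain summary of $a_e,a_{e+1},\dots$ with accuracy $\epsilon$. Let $F_s$ be its state at time $s+n-1$, and write $Z_s^\ell=\operatorname{diam}(Q_s^\ell\cup F_s)$.
>
> **Update at time $t$:** If $t<n$, add to a running total the diameter of a plain summary of $a_1,\dots,a_t$ with accuracy $\epsilon$. Otherwise, let $s=t-n+1$ and add $Z_s^0$. For every draw of $s$ at a level $\ell$, also add $\frac b{m_\ell}(Z_s^\ell-Z_s^{\ell-1})$. (To evaluate this for $\ell\ge2$, step 2 builds $Q_s^{\ell-1}$ alongside $Q_s^\ell$.)
>
> **Query Answer:** Report the running total $\hat S_T$.

**Lemma 4.4** *We have $|\mathbb E\hat S_T-S_T|\le2\epsilon S_T$ and $\operatorname{Var}\hat S_T\le4\epsilon^2S_T^2$.*

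**Proof.** The summaries are deterministic, so each $Z_s^\ell$ is a function of the stream, whether or not it is computed. For $s\in B$ and $t=s+n-1$, let $Z_s^*=\operatorname{diam}(O_s\cup F_s)$. Claim 4.2 gives
$$(1-\epsilon)D_t\le Z_s^*\le D_t,\qquad Z_s^*-\eta_\ell E_B\le Z_s^\ell\le Z_s^* .$$
In expectation the corrections telescope, and this window contributes $Z_s^L$. That value is within $\epsilon D_t+\epsilon E_B$ of $D_t$. A window that is not full has error at most $\epsilon D_t$. Claim 2.1 now bounds the bias by $2\epsilon S_T$.

A draw at level $\ell$ in block $B$ adds at most $\frac b{m_\ell}\cdot2\eta_\ell E_B$ in absolute value. It adds nothing if its window has not yet ended. The draws are independent, so, summing over contributing blocks,
$$\operatorname{Var}\hat S_T\le\sum_B(bE_B)^2\sum_{\ell=1}^L\frac{4\eta_\ell^2}{m_\ell}\le4\epsilon^2S_T^2 .\qquad∎$$

**Theorem 4.5** *For fixed $d\ge2$, a randomized algorithm $\epsilon$-approximates the average window diameter using*

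- *$O(\epsilon^{-(d+1)/3})$ words if $d\le4$,*
- *$O(\epsilon^{-2}\log^2\frac1\epsilon)$ words if $d=5$,*
- *$O(\epsilon^{-(d-1)/2})$ words if $d\ge6$.*

*A deterministic algorithm does so using $O(\epsilon^{-(d+1)/2})$ words.*

**Proof.** By Lemma 4.4 and Chebyshev's inequality, the error is at most $6\epsilon S_T$ with probability at least $3/4$, and we rescale $\epsilon$. By Lemma 4.3, the space is of order
$$\eta_0^{-(d+1)/2}+\epsilon^{-(d-1)/2}+\sum_{\ell=1}^Lm_\ell\,\eta_\ell^{-(d-1)/2}=O\big(\epsilon^{-(d+1)/3}+\epsilon^{-(d-1)/2}+H^2\epsilon^{-2}\big).$$
For $d\le4$, the first term of $H$ dominates and $H^2=O(\epsilon^{(5-d)/3})$. For $d=5$, we have $H=L$. For $d\ge6$, the last term dominates and $H^2=O(\epsilon^{(5-d)/2})$. This gives the three bounds.

For the deterministic algorithm, take $\eta_0=\epsilon$ and draw no samples. The bias calculation in Lemma 4.4 then bounds the error. ∎

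A single level of sampling works in any metric space.

**Theorem 4.6** *Suppose a deterministic streaming algorithm for a metric space uses space $\sigma$, at least that of one point and one word, and returns a value between $\operatorname{diam}/c$ and $\operatorname{diam}$, where $1\le c\le2$. Then a randomized algorithm using space $O(\sigma/\epsilon^2)$ returns a value between $(1-\epsilon)S_T/c$ and $(1+\epsilon)S_T$ with probability at least $2/3$.*

**Proof.** One copy of the given algorithm handles the windows that are not full. For each block $B$, let $E'_B$ be twice the largest distance from its first point to any of its points. Then $E_B\le E'_B\le2E_B$.

Consider the full window $W_t$ starting at $s\in B$. Let $X_s$ and $Y_s$ be the algorithm's outputs on $W_t$ and on $N_s$, and put $\Delta_s=\min\{\max(X_s-Y_s,0),E'_B\}$. Clearly $Y_s+\Delta_s\le D_t$. The old and new parts share a point, so $D_t\le\operatorname{diam}N_s+E_B$. Hence
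$$Y_s+\Delta_s\ge\min\{X_s,\,Y_s+E'_B\}\ge D_t/c .$$

One copy per block computes all the $Y_s$. We estimate $\sum_s\Delta_s$ without bias from $m=\lceil64/\epsilon^2\rceil$ independent uniform draws per block, running one copy for each draw. The total variance is at most $\sum_B(2bE_B)^2/m\le\epsilon^2S_T^2/16$. With probability at least $3/4$, the sampling error is therefore at most $\epsilon S_T/2\le\epsilon S_T/c$. ∎

The largest distance from the first point gives $c=2$. So $O(\epsilon^{-2})$ stored points yield the factor $2+\epsilon$ in every metric space. In Euclidean space of any dimension, Halldórsson et al. [12], improving on [2], obtain $c=\sqrt2+\epsilon$ deterministically with $O(\epsilon^{-2}\log\frac1\epsilon)$ points. This yields the factor $\sqrt2+\epsilon$ for the average with $O(\epsilon^{-4}\log\frac1\epsilon)$ points.

## 5 Lower Bounds

In each reduction, Alice supplies $a_1,\dots,a_{n-1}$ and passes the algorithm's state to Bob, who supplies the rest. The bounds hold even for one query at a known time $T<2n$, and for coordinates of $O(\log\frac1\epsilon)$ bits.

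We use the *index problem*, in which Alice has $k$ bits and Bob must learn one of his choice from a single message. It requires $\Omega(k)$ bits even with randomization [16].

**Theorem 5.1** *On the line, any randomized algorithm that $\epsilon$-approximates the average window diameter requires $\Omega(\min\{n,\epsilon^{-1/2}\})$ bits.*

**Proof.** Let $k$ be the largest integer with $2k<n$ and $48k^2\epsilon<1$. We may assume $k\ge2$. Put $w=\lfloor(n-1)/(2k)\rfloor\ge n/(4k)$ and $c_i=3(k-i)+2$.

Alice has $x\in\{0,1\}^k$ with $x_1=0$. For $i=1,\dots,k$, she supplies $w$ copies of $c_i+x_i$ followed by $w$ copies of $c_i-x_i$. She then pads with zeros. Her sequence is non-increasing, and neither its first term nor its sum depends on $x$. Hence $\sum_{t<n}D_t$ does not depend on $x$.

Bob has $j\in\{2,\dots,k\}$ and sets $s^*=(2j-1)w$. He supplies $a_n,\dots,a_{2n-2}$, all zero except for $a_{s^*+n}=3k$. Every full window contains $a_n=0$. The window starting at $s$ has diameter $a_s$ if $s\le s^*$, and $3k$ otherwise.

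For $T=2n-2$, the sum $S_T$ is therefore $wx_j$ plus a number that Bob knows. The permitted error is at most $6kn\epsilon<w/2$, so Bob learns $x_j$. ∎

For $d\ge2$, we combine the antipodal pairs and the decreasing sequences that appear separately in the lower bounds of [10].

Let $\gamma>0$ be sufficiently small. By a packing argument, there are unit vectors $u_0,u_1,\dots,u_k$ with non-negative coordinates and pairwise inner products at most $1-4\gamma$, where $k=\Theta(\gamma^{-(d-1)/2})$ is even and positive. Let $m$ be an integer with $1\le m\le1/(2\gamma)$, and assume $n>2mk$. Put
$$w=\lfloor(n-1)/m\rfloor\ge2k,\qquad T=n+mw-1,\qquad r_i=2-2\gamma i\quad(1\le i\le m).$$

Alice has a matrix $x\in\{0,1\}^{m\times k}$, and Bob has $J=(j_1,\dots,j_m)\in\{1,\dots,k\}^m$. Each supplies $m$ consecutive *segments* of $w$ points, and Alice pads hers to $n-1$ points. All points are at the origin, with the following exceptions.

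1. The last $k+1$ points of Alice's segment $i$ are $(r_i+\gamma x_{ij})u_j$ for $j=1,\dots,k$, followed by $(r_i+\gamma)u_0$.
2. In Bob's segment $i$, the first point is $-(3-r_i)u_{j_i}$, and point number $w-k+1$ is $-(3-r_i)u_0$.

**Claim 5.2** *For $1\le q\le w$, the window starting at $(i-1)w+q$ has diameter $3+\gamma x_{ij_i}$ if $q\le w-k$, and $3+\gamma$ otherwise.*

**Proof.** The window runs from point $q$ of Alice's segment $i$ to point $q$ of Bob's segment $i$. All non-zero points have norm between $1$ and $2$.

A pair that includes the origin, or belongs to one player, has distance at most $2\sqrt2<3$. Non-zero points from Alice's segment $i'$ and Bob's segment $i''<i'$ have distance at most $r_{i'}+\gamma+3-r_{i''}\le3-\gamma$.

Only pairs from the two segments numbered $i$ remain. If such a pair uses two different vectors $u_j$, its squared distance is at most $(3+\gamma)^2-8\gamma<9$. For $q\le w-k$, the window contains exactly one pair using the same vector, namely $u_{j_i}$, and its distance is $3+\gamma x_{ij_i}$. For $q>w-k$, the window contains the pair using $u_0$. Its distance, $3+\gamma$, is the largest possible. ∎

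The windows that are not full depend only on $x$. Hence $S_T=\gamma(w-k)\,g(x,J)$, where
$$g(x,J)=c(x)+\sum_{i=1}^m x_{ij_i}$$
and $c(x)$ does not depend on $J$. Also $S_T\le8n$ and $w-k\ge n/(4m)$.

Round each point, by at most $\epsilon$, to coordinates of $O(\log\frac1\epsilon)$ bits. This changes $S_T$ by at most $4\epsilon n$. An $\epsilon$-approximation for the rounded stream is then within $13\epsilon n$ of the original $S_T$, so
$$\text{Bob learns } g(x,J)\text{ to within }52\,\epsilon m/\gamma. \tag{3}$$

We restrict Alice to a family $\mathcal F$ of $2^{\Omega(mk)}$ matrices. Every row has exactly $k/2$ ones, and any two matrices differ in at least $mk/4$ entries. To obtain $\mathcal F$, take a binary code of length $mk/2$ and relative distance $1/4$ from the Gilbert–Varshamov bound, and replace each bit $z$ by the pair $(z,1-z)$.

Below we assume that $\epsilon$ is small and that $n>2mk$. For smaller $n$, an $\epsilon$-approximation is also an $\epsilon'$-approximation for every $\epsilon'>\epsilon$. Choosing $\epsilon'$ so that $n>2mk=\Omega(n)$ then gives the bound $\Omega(n)$.

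**Theorem 5.3** *For fixed $d\ge2$, any deterministic algorithm that $\epsilon$-approximates the average window diameter requires $\Omega(\min\{n,\epsilon^{-(d+1)/2}\})$ bits.*

**Proof.** Take $\gamma=420\epsilon$ and $m=\lfloor1/(2\gamma)\rfloor$. The error in (3) is less than $m/8$.

Distinct $x,x'\in\mathcal F$ differ in at least $m/4$ rows. In each such row, $x-x'$ has both an entry $+1$ and an entry $-1$. As $J$ varies, $g(x,J)-g(x',J)$ therefore takes two values that are at least $m/2$ apart. One of them has absolute value at least $m/4$, and for that $J$ no answer is correct for both matrices.

The members of $\mathcal F$ thus lead to distinct states. This takes $\Omega(mk)=\Omega(\epsilon^{-(d+1)/2})$ bits. ∎

With the same parameters and an arbitrary matrix $x$, Claim 5.2 lets Bob read any chosen bit of $x$ from an $\epsilon$-approximation of one window's diameter. So reporting individual windows costs this much even with randomization, and Theorem 4.5 separates the exponents of the two problems.

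For randomized averaging, we let $J$ be random. The difference between two matrices is then of order $\sqrt m$, as in the gap-Hamming problem of Indyk and Woodruff [15].

**Theorem 5.4** *For fixed $d\ge2$, let $\alpha=\max\{(d+1)/3,(d-1)/2\}$. Any randomized algorithm that $\epsilon$-approximates the average window diameter requires $\Omega(\min\{n,\epsilon^{-\alpha}\})$ bits.*

**Proof.** Suppose that $\gamma\ge420\epsilon\sqrt m$, so that the error in (3) is less than $\sqrt m/8$. We show that $\Omega(mk)$ bits are needed.

Let $J$ be uniform. For distinct $x,x'\in\mathcal F$, put $Z=\sum_i(x_{ij_i}-x'_{ij_i})$. The summands are independent and lie in $\{-1,0,1\}$. They are symmetric, because the rows are balanced. We have
$$\sigma^2:=\mathbb EZ^2\ge m/4\ge1/4,\qquad\mathbb EZ^4\le\sigma^2+3\sigma^4\le7\sigma^4 .$$
The Paley–Zygmund inequality gives $\Pr[|Z|\ge\sigma/2]\ge(3/4)^2/7>2/25$. By symmetry, each sign accounts for half of this probability. Whatever the sign of $c(x)-c(x')$, it follows that
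$$\Pr_J\big[\,|g(x,J)-g(x',J)|\ge\sqrt m/4\,\big]>1/25. \tag{4}$$

Take the median of $O(1)$ copies of the algorithm to reduce its failure probability to $1/200$. Fix the random choices so that it fails on at most a $1/200$ fraction of the pairs $(x,J)$ with $x\in\mathcal F$. At least half of the matrices then fail on at most a $1/100$ fraction of the $J$.

If two of these matrices led to the same state, Bob's common answer would be correct for both on at least $49/50$ of the $J$. This contradicts (4). There are thus at least $|\mathcal F|/2$ states, and the space is $\Omega(mk)$.

Finally, we choose the parameters in two ways. Taking $m=1$ and $\gamma=420\epsilon$ gives $mk=\Theta(\epsilon^{-(d-1)/2})$. Taking $\gamma=(420\epsilon)^{2/3}$ and $m=\lfloor1/(2\gamma)\rfloor$ gives $mk=\Theta(\epsilon^{-(d+1)/3})$. Both choices satisfy $\gamma\ge420\epsilon\sqrt m$. ∎

## 6 Future Work

We have determined the exponent of $1/\epsilon$ for the average window diameter in every fixed dimension, with and without randomization. The gap between words and bits remains, as do the logarithmic factors for $d=1$ and $d=5$. Our lower bounds concern one pass, and we do not know how much further passes help. It would also be useful to estimate the averages for all window sizes $n$ together, since their growth with $n$ is what determines the fractal dimension in [9].
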